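\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}}

\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bh}{\widehat{\boldsymbol{\beta}}_{\lambda,Q}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bY}{\widehat{\boldsymbol{Y}}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
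\newcommand{\bOm}{\boldsymbol{\Omega}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\textbf{A short proof of asymptotic normality for robust polytomous
logistic regression under complex surveys}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimum quasi weighted density power divergence estimators fit a polytomous
logistic regression to clustered survey data while limiting the effect of
outliers. We give a short, direct proof of the asymptotic normality theorem
stated for them by Castilla, Ghosh, Martin and Pardo. A power of a logistic
probability is an average of indicators of polyhedra. From this we deduce that
the Hessian of the criterion is almost constant on the set of parameters that
fit the data at least as well as the true one. Existence, uniqueness,
consistency and normality then follow together. The proof treats the global
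minimizer over the whole parameter space, every tuning parameter
$\lambda\geq0$, fixed or random covariates, and arbitrary dependence within
clusters. Two regularity conditions, unstated in the original theorem, are made
explicit, and examples show that neither can be omitted.
\end{abstract}

\noindent\textbf{Keywords}: Asymptotic normality; Cluster sampling; Density
power divergence; Nonconvex M-estimation; Polytomous logistic regression.

\section{Introduction}

Surveys often record an unordered categorical response on units that are
sampled in clusters and weighted unequally. The polytomous logistic regression
(PLR) model for such data is traditionally fitted by weighted quasi-likelihood
(Binder, 1983; Morel, 1989), a method sensitive to outliers. Castilla, Ghosh,
Martin and Pardo (2019), hereafter CGMP, replaced the likelihood by a weighted
form of the density power divergence (DPD) of Basu et al.\ (1998). Their main
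result, Theorem 3, states that the resulting estimator is asymptotically normal
with a sandwich covariance matrix. Their Wald-type tests and design effect
estimators depend on it.

CGMP compute the two matrices of the sandwich and take the limit theorem itself
from Ghosh and Basu (2013). The same theory is used by Ghosh and Basu (2016)
for binary responses and by Castilla et al.\ (2018) for the PLR model under
simple random sampling. It rests on seven assumptions, finds a local minimum by
a third order expansion on a small sphere, and then expands the estimating
equations. Its conclusion concerns some consistent sequence of roots. The
estimator, however, is defined as the global minimizer of a criterion that, for
$\lambda>0$, is bounded and nonconvex. The usual route to a global minimizer
starts with a separate consistency theorem, which needs a compact parameter
space or an analysis at infinity; see Bianco and Yohai (1996) for binary
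regression and Ju\'arez and Schucany (2006) for the DPD, both with identically
distributed observations.

Our proof needs no preliminary consistency theorem, identifiability argument,
limiting criterion, compactification or covering of the parameter space. It
uses two features of the model. First, the random part of the criterion is
linear in the powers $\pi^\lambda$ of the model probabilities, and these powers
are exact mixtures of indicators of polyhedra. A supremum over all parameters
is therefore bounded by a maximum of polynomially many sums. Second, the
Hessian is a bounded Lipschitz function of the logits. It is therefore close to
its limit as soon as most fitted probabilities are accurate, before anything is
known about the coefficients. For a fixed design, the only probabilistic
results we quote are Lindeberg's central limit theorem and a second moment
bound for the maximum of finitely many sums.

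The ingredients have earlier sources. The mixture formula is the gamma mixture
behind the multivariate Burr and generalized logistic distributions (Takahasi,
1965; Satterthwaite and Hutchinson, 1978); at $\lambda=1$ it is the random
utility form of the logit model (McFadden, 1974). Counting half-spaces and
passing to convex hulls are classical devices (Cover, 1965; Vapnik and
Chervonenkis, 1971; Dudley, 1987). Controlling fitted values first is standard
in empirical process theory (van de Geer, 2000), and Bianco et al.\ (2023) do
so in robust binary regression. Fahrmeir and Kaufmann (1985) derive normality
from a locally almost constant Hessian. What we add is the combination, which
makes their type of argument global for this nonconvex criterion.

Section \ref{sec:model} describes the model and the estimator. Section
\ref{sec:main} states the theorem and the two lemmas behind it. Section
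\ref{sec:ex} gives two examples concerning the conditions, and Section
\ref{sec:con} concludes. The proofs are collected in Appendix \ref{app}.

\section{The Model and the Minimum Quasi Weighted DPD Estimator}
\label{sec:model}

There are $H$ strata, with $n_h$ clusters in stratum $h$, and the
$n=\sum_hn_h$ clusters are independent. The argument does not use the strata,
so we number the clusters $i=1,\dots,n$. Cluster $i$ has $m_i$ units, a weight
$w_i>0$ and a covariate vector $\bx_i\in\R^{k+1}$ whose first coordinate is
$1$. These quantities may depend on $n$, and they are nonrandom except in
Corollary \ref{cor}. We write $|\cdot|$ for the Euclidean norm of a vector or
matrix; note that $|\bx_i|\geq1$.

For $\bt\in\R^d$ and $\bb=(\bb_1^T,\dots,\bb_d^T)^T\in\R^{d(k+1)}$, with the
conventions $\theta_{d+1}=0$ and $\bb_{d+1}=\boldsymbol{0}$, let
\[
\pi_l(\bt)=\frac{\exp\theta_l}{\sum_{r=1}^{d+1}\exp\theta_r}\quad(1\le l\le d+1),
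\qquad
\bt_i(\bb)=(\bx_i^T\bb_1,\dots,\bx_i^T\bb_d)^T,\qquad
\bpi_i(\bb)=\bpi(\bt_i(\bb)).
\]
The vector $\bY_i$ counts the units of cluster $i$ in each of the $d+1$
categories. The PLR model specifies only its mean,
\[
\E[\bY_i]=m_i\bp_i,\qquad \bp_i=\bpi_i(\bb_0),
\]
where $\bb_0$ is the true parameter. No form is assumed for
$\boldsymbol{\Sigma}_i=\mathrm{Var}[\bY_i]$. Put
\[
a_i=w_im_i,\qquad \bz_i=\bY_i/m_i,\qquad \be_i=a_i(\bz_i-\bp_i).
\]
The errors $\be_i$ are independent and centered, with $\sum_le_{il}=0$ and
$\sum_l|e_{il}|\leq2a_i$.

\begin{definition}
The minimum quasi weighted DPD estimator $\bh$ is a minimizer over
$\R^{d(k+1)}$ of $L_n(\bb)=n^{-1}\sum_ia_i\,\ell(\bz_i,\bt_i(\bb))$, where
\[
\ell(\bz,\bt)=\sum_{l=1}^{d+1}\left(\frac{\pi_l^{\lambda+1}(\bt)}{\lambda+1}
-\frac{z_l\,\pi_l^{\lambda}(\bt)}{\lambda}\right)\quad(\lambda>0),\qquad
\ell(\bz,\bt)=-\sum_{l=1}^{d+1}z_l\log\pi_l(\bt)\quad(\lambda=0).
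\]
It is given an arbitrary value when no minimizer exists.
\end{definition}

For $\lambda>0$, $n(\lambda+1)L_n$ is the criterion (11) of CGMP. For
$\lambda=0$, $-nL_n$ is the quasi weighted loglikelihood, and $L_n$ is convex.

Let $\bD^*(\bpi)$ consist of the first $d$ rows of
$\bD(\bpi)=\mathrm{diag}(\bpi)-\bpi\bpi^T$. With $\bpi=\bpi(\bt)$, let
$\bG(\bt)=\bD^*(\bpi)\,\mathrm{diag}^{\lambda-1}(\bpi)$, whose entries are
$G_{rl}=\pi_l^\lambda(\delta_{rl}-\pi_r)$. The rule
\begin{equation}\label{rule}
\partial\pi_l^s/\partial\theta_r=s\,\pi_l^s(\delta_{rl}-\pi_r)
\end{equation}
gives, for every $\lambda\geq0$,
\begin{equation}\label{grad}
\nabla_{\bt}\,\ell(\bz,\bt)=-\bG(\bt)\{\bz-\bpi(\bt)\}.
\end{equation}
Writing $\bG_i=\bG(\bt_i(\bb_0))$, the score at the true parameter is thus
\[
\bS_n=-\nabla L_n(\bb_0)=\frac1n\sum_{i=1}^n\bU_i,\qquad
\bU_i=(\bG_i\be_i)\otimes\bx_i .
\]
The matrices (16) and (17) of CGMP, evaluated at $\bb_0$, are
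\[
\bOm_{(i)}=w_i^2\,\bG_i\boldsymbol{\Sigma}_i\bG_i^T\otimes\bx_i\bx_i^T
=\mathrm{Var}[\bU_i],\qquad
\bPsi_{(i)}=a_i\,\bG_i\bD^{*T}(\bp_i)\otimes\bx_i\bx_i^T .
\]
At $\lambda=0$ the product $\bG_i\bD^{*T}(\bp_i)$ is the leading $d\times d$
block of $\bD(\bp_i)$, in agreement with their separate formula for that case.
Both matrices are positive semidefinite. Their averages over $i$ are denoted by
$\bOm_n$ and $\bPsi_n$.

\section{Asymptotic Distribution}\label{sec:main}

Fix $\lambda\geq0$ and consider the following conditions.
\begin{description}
\item[(C1)] $\bOm_n\to\bOm_\lambda$ and $\bPsi_n\to\bPsi_\lambda$, with
$\bPsi_\lambda$ nonsingular.
\item[(C2)] $\lim_{K\to\infty}\limsup_n\tau_n(K)=0$, where
$\tau_n(K)=n^{-1}\sum_{|\bx_i|>K}a_i|\bx_i|^2$.
\item[(C3)] $n^{-1}\sum_i\E\big[|\bU_i|^2\,1\{|\bU_i|>\epsilon\sqrt n\}\big]\to0$
for every $\epsilon>0$.
\end{description}
Condition (C1) is presupposed by the statement of CGMP, who list no further
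conditions. Section \ref{sec:ex} shows that it is not enough alone. Condition
(C3) is Lindeberg's, which Ghosh and Basu (2013) also assume. Condition (C2)
takes the place of their bound on third derivatives. It is empty for bounded
covariates, and it follows from $\sum_ia_i|\bx_i|^3=O(n)$. If covariates,
weights and cluster sizes are bounded, (C2) and (C3) hold automatically.

\begin{theorem}\label{thm}
Under (C1) and (C2), $L_n$ has a unique global minimizer with probability
tending to one, and
\begin{equation}\label{lin}
\sqrt n\,(\bh-\bb_0)=\bPsi_\lambda^{-1}\sqrt n\,\bS_n+o_P(1).
\end{equation}
If (C3) also holds, then
\begin{equation}\label{clt}
\sqrt n\,(\bh-\bb_0)\ \overset{\mathcal L}{\longrightarrow}\
\mathcal N\big(\boldsymbol{0},\
\bPsi_\lambda^{-1}\bOm_\lambda\bPsi_\lambda^{-1}\big).
\end{equation}
\end{theorem}

The first lemma bounds the random part of the criterion over the whole
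parameter space. It requires none of the conditions.

\begin{lemma}\label{lem:noise}
Let $\lambda>0$ and $N=(2n+1)^{d(k+1)}$. For every category $l$ and every
$I\subset\{1,\dots,n\}$,
\[
\E\sup_{\bb}\Big|\sum_{i\in I}e_{il}\,\pi_{il}^\lambda(\bb)\Big|^2
\leq8\log(2N)\sum_{i\in I}\E[e_{il}^2].
\]
\end{lemma}

Now let
\[
B_n=\{\bb:L_n(\bb)\leq L_n(\bb_0)\}.
\]
When $\lambda=0$ we add the restriction $|\bb-\bb_0|\leq1$ to this definition;
convexity will remove it at the end.

\begin{lemma}\label{lem:hess}
Let $\varepsilon_n$ be the supremum of $|\nabla^2L_n(\bb)-\bPsi_\lambda|$ over
all $\bb$ lying on a segment with both endpoints in $B_n$. Under (C1) and (C2),
$\varepsilon_n=o_P(1)$.
\end{lemma}

Thus $L_n$ behaves like a positive definite quadratic wherever a minimizer
could lie, and Theorem \ref{thm} follows as it would for least squares. The
stratified version, Theorem 8 of CGMP, is the case where the limits in (C1) are
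taken stratum by stratum. Random covariates, including unbounded ones such as
the Gaussian, are handled by conditioning.

\begin{corollary}\label{cor}
Let $H$ be fixed and $n_h/n\to\eta_h>0$. Suppose that the vectors
$(\bx_i,w_i,m_i,\bY_i)$ form independent i.i.d.\ sequences, one for each
stratum, and that the model holds conditionally on $(\bx_i,w_i,m_i)$. Write
$\E_h$ for expectation in stratum $h$. Assume that
$\E_h[a_i|\bx_i|^2+|\bU_i|^2]<\infty$ for every $h$ and that
$\bPsi_\lambda=\sum_h\eta_h\E_h[\bPsi_{(i)}]$ is nonsingular. Then (\ref{clt})
holds with $\bOm_\lambda=\sum_h\eta_h\E_h[\bU_i\bU_i^T]$.
\end{corollary}

\begin{remark}
If only a consistent, asymptotically normal sequence of roots is wanted, as in
Ghosh and Basu (2013), the proof is shorter still. Intersect $B_n$ with the
ball $|\bb-\bb_0|\leq n^{-1/4}$. In the notation of the appendix,
$\rho_n\leq\tau_n(K)+K^3M_Kn^{-1/4}$ on this ball. Lemma \ref{lem:noise} and
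Steps 1 and 2 of the proof of Lemma \ref{lem:hess} can then be skipped.
\end{remark}

\section{Illustrative Examples: the Role of the Conditions}\label{sec:ex}

In both examples $d=1$, $m_i=1$, and $\lambda\geq0$ is arbitrary.

\subsection{One dominant weight}

Take $k=0$, $\beta_0=0$, $w_1=\sqrt n$ and $w_i=1$ for $i>1$. Then (C1) and
(C2) hold, with $\Psi_\lambda=2^{-\lambda-2}$ and
$U_i=2^{-\lambda-1}w_i\sigma_i$ for independent symmetric signs $\sigma_i$. By
(\ref{lin}), $\sqrt n\,\widehat\beta_{\lambda,Q}$ converges in law to
$2(\sigma_1+Z)$, with $Z$ an independent standard normal variable. This law is
not normal, so (C3) cannot be omitted.

\subsection{Remote covariates}

Take $k=2$, $\bb_0=(0,1,0)^T$ and $w_i=1$, and let $\bx_i^T$ cycle through
\[
(1,0,0),\quad(1,1,0),\quad(1,0,1),\quad(1,n,n^2),\quad(1,n,-n^2).
\]
The last two types contribute $O(n^4\exp(-n))$ to $\bPsi_n$ and $\bOm_n$. Hence
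(C1) and (C3) hold, and $\bOm_\lambda$ is nonsingular. Suppose that (\ref{clt})
held for a minimizer $\bh=(b_0,b_1,b_2)^T$. Then $b_0,b_1=O_P(1)$ and
$n|b_2|\to\infty$ in probability. So the smaller of the logits
$b_0+nb_1\pm n^2b_2$ would tend to $-\infty$, whereas both true logits equal
$n$. In the decomposition (\ref{dec}) below, $D_n(\bh)$ would then stay bounded
away from zero. But $D_n(\bh)\leq R_n(\bh)=o_P(1)$, by Lemma \ref{lem:noise}
with $I=\{1,\dots,n\}$ if $\lambda>0$, and because $\bS_n=o_P(1)$ if
$\lambda=0$. So (C2) cannot be omitted either.

\section{Concluding Remarks}\label{sec:con}

The limit law of the minimum quasi weighted DPD estimator comes down to one
fact: the Hessian is almost constant on the sublevel set determined by the true
parameter. Consistency is a consequence of this fact, and the conclusion
applies to the estimator as it is defined. We make no claim about stationary
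points outside that sublevel set, at which a numerical optimizer might still
stop.

\appendix
\section{Appendix}\label{app}

Below, $C$ denotes constants depending only on $d$ and $\lambda$. For a fixed
design the data take finitely many values, so all suprema are measurable.

\subsection*{Proof of Lemma \ref{lem:noise}}

We use Nemirovski's inequality in the form of D\"umbgen et al.\ (2010,
Corollary 3.5 of the arXiv version). For independent, centered, square
integrable random vectors $\boldsymbol{\xi}_i\in\R^N$,
\begin{equation}\label{nem}
\E\max_{j\leq N}\Big|\sum_i\xi_{ij}\Big|^2\leq
8\log(2N)\sum_i\E\max_{j\leq N}\xi_{ij}^2 .
\end{equation}

\begin{proof}
Take independent auxiliary variables $T$ and $V_r$, $r\neq l$, where $T$ is
gamma with shape $\lambda$ and scale $1$, and the $V_r$ are standard
exponential. Since $\E\exp(-sT)=(1+s)^{-\lambda}$, conditioning on $T$ gives
\[
\pi_l^\lambda(\bt)=\Big(1+\sum_{r\neq l}\exp(\theta_r-\theta_l)\Big)^{-\lambda}
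=\Pr\big(V_r>T\exp(\theta_r-\theta_l)\text{ for all }r\neq l\big).
\]
Therefore $\sum_{i\in I}e_{il}\pi_{il}^\lambda(\bb)$ is the average, over the
auxiliary variables, of $\sum_{i\in J}e_{il}$, where
\[
J=\{i\in I:\ \bx_i^T(\bb_l-\bb_r)>\log(T/V_r)\text{ for all }r\neq l\}.
\]
The intercept absorbs the thresholds. So $J$ belongs to the nonrandom family
$\mathcal J$ of intersections of $d$ sets of the form
$A=\{i\in I:\bx_i^T\bv>0\}$, $\bv\in\R^{k+1}$.

There are at most $(2n+1)^{k+1}$ such sets $A$. Indeed, $A$ can be recovered
from the least norm point of the nonempty polyhedron
$\{\bv:\bx_i^T\bv\geq1\text{ for }i\in A,\ \bx_i^T\bv\leq0\text{ for }
i\in I\setminus A\}$. That point is the least norm solution of its active
constraints, hence of at most $k+1$ of the $2n$ equations $\bx_i^T\bv=0$,
$\bx_i^T\bv=1$. Thus $\mathcal J$ has at most $N$ members. Apply (\ref{nem}) to
$\boldsymbol{\xi}_i=(e_{il}1\{i\in J\})_{J\in\mathcal J}$.
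\end{proof}

\subsection*{Proof of Lemma \ref{lem:hess}}

\begin{proof}
We first note that for each $K$ there is $M_K<\infty$ such that, for all $n$,
\begin{equation}\label{mom}
\frac1n\sum_{|\bx_i|\leq K}\big(a_i+\E|\be_i|^2\big)\leq M_K .
\end{equation}
This is immediate for bounded $a_i$, and in general it follows from (C1). The
kernel of $\bD^*(\bpi)$ consists of the constant vectors, so that of $\bG(\bt)$
is spanned by the positive vector $(\pi_l^{1-\lambda})_l$. Hence $\bG(\bt)$ is
injective on vectors with sum zero. Also $\mathrm{trace}(\bG\bD^{*T})>0$. By
compactness of $\{|\bt|\leq K|\bb_0|\}$, there is $c_K>0$ with
$\mathrm{trace}(\bPsi_{(i)}+\bOm_{(i)})\geq c_K(a_i+\E|\be_i|^2)$ whenever
$1\leq|\bx_i|\leq K$. Summing gives (\ref{mom}).

\medskip\noindent\emph{Step 1: the divergence is small on $B_n$.}
Since $\ell$ is affine in $\bz$,
\begin{equation}\label{dec}
L_n(\bb)-L_n(\bb_0)=D_n(\bb)-R_n(\bb),\qquad
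D_n(\bb)=\frac1n\sum_ia_iD(\bp_i,\bpi_i(\bb)).
\end{equation}
Here $D(\bp,\boldsymbol{q})=\sum_l\int_{p_l}^{q_l}(t-p_l)t^{\lambda-1}dt$ is a
sum of nonnegative terms, and
\[
R_n(\bb)=\frac1{n\lambda}\sum_{i,l}e_{il}\{\pi_{il}^\lambda(\bb)-p_{il}^\lambda\}
\quad(\lambda>0),\qquad R_n(\bb)=\bS_n^T(\bb-\bb_0)\quad(\lambda=0).
\]
For $\lambda>0$, apply Lemma \ref{lem:noise} to $I=\{i:|\bx_i|\leq K\}$, and
use $\sum_l|e_{il}|\leq2a_i$ for the other clusters:
\[
\E\sup_{\bb}|R_n(\bb)|\leq C\sqrt{M_K\log(2N)/n}+C\tau_n(K).
\]
Letting $n\to\infty$ and then $K\to\infty$ shows that the left side tends to
zero. For $\lambda=0$ we have $|R_n|\leq|\bS_n|$ on $B_n$, and
$\E|\bS_n|^2=\mathrm{trace}(\bOm_n)/n\to0$. As $0\leq D_n\leq R_n$ on $B_n$, in
both cases $\sup_{B_n}D_n=o_P(1)$.

\medskip\noindent\emph{Step 2: most logits are accurate on $B_n$.}
Define
\[
\rho_n(\bb)=\frac1n\sum_ia_i|\bx_i|^2\min\{1,|\bt_i(\bb-\bb_0)|\}.
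\]
Fix $K$ and $\delta>0$. For $|\bx_i|\leq K$, the vector $\bp_i$ lies in a fixed
compact subset of the open simplex. The logits $\log(\pi_r/\pi_{d+1})$ are
continuous on the open simplex. So there is $s=s(K,\delta)>0$ such that
$|\bt_i(\bb-\bb_0)|\geq\delta$ forces $|\pi_{il}(\bb)-p_{il}|\geq s$ for some
$l$. Restricting the $l$-th integral to the middle third of its range, and
using $t^{\lambda-1}\geq t^\lambda$, then gives
$D(\bp_i,\bpi_i(\bb))\geq c:=(s/3)^{\lambda+2}$. Hence, for every $\bb$,
\[
\rho_n(\bb)\leq\tau_n(K)+K^2M_K\,\delta+K^2D_n(\bb)/c .
\]
Choose $K$ large, then $\delta$ small, and use Step 1. This gives
$\sup_{B_n}\rho_n=o_P(1)$. Along a segment, each $|\bt_i(\bb-\bb_0)|$ is
largest at an endpoint. So $\rho_n\leq2\sup_{B_n}\rho_n$ on every segment with
endpoints in $B_n$.

\medskip\noindent\emph{Step 3: the Hessian.}
We have $\nabla^2L_n(\bb)=n^{-1}\sum_ia_i\,
\nabla^2_{\bt}\ell(\bz_i,\bt_i(\bb))\otimes\bx_i\bx_i^T$. By (\ref{rule}), the
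functions $\bpi$ and $\bG$ are bounded on $\R^d$, and so is each of their
derivatives. By (\ref{grad}), $\nabla^2_{\bt}\ell$ is then bounded and
Lipschitz in $\bt$, uniformly over probability vectors $\bz$. Therefore
\begin{equation}\label{lip}
|\nabla^2L_n(\bb)-\nabla^2L_n(\bb_0)|\leq C\rho_n(\bb).
\end{equation}
Finally, apply the product rule to (\ref{grad}) at $\bt=\bt_i(\bb_0)$. Since
$\partial\bpi/\partial\bt^T=\bD^{*T}(\bpi)$, the terms in which $\bpi$ is
differentiated contribute exactly $\bPsi_n$ to $\nabla^2L_n(\bb_0)$. The term
in which $\bG$ is differentiated contributes, for each $i$, a matrix linear in
$\be_i$ with norm at most $C|\be_i||\bx_i|^2/n$. These matrices are independent
and centered, so
\[
\E|\nabla^2L_n(\bb_0)-\bPsi_n|\leq CK^2\sqrt{M_K/n}+C\tau_n(K).
\]
Thus $\nabla^2L_n(\bb_0)\to\bPsi_\lambda$ in probability. Together with
(\ref{lip}) and Step 2, this proves the lemma.
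\end{proof}

\subsection*{Proof of Theorem \ref{thm}}

\begin{proof}
Let $\kappa>0$ be the least eigenvalue of $\bPsi_\lambda$. Since
$n\E|\bS_n|^2=\mathrm{trace}(\bOm_n)$, we have $\bS_n=O_P(n^{-1/2})$. By Lemma
\ref{lem:hess}, the event $\{\varepsilon_n\leq\kappa/2,\ |\bS_n|<\kappa/4\}$
has probability tending to one, and we work on it. For $\bb_0+\bv\in B_n$,
Taylor's formula gives
\[
0\geq L_n(\bb_0+\bv)-L_n(\bb_0)\geq-|\bS_n||\bv|+\frac\kappa4|\bv|^2,
\qquad\text{so}\qquad|\bv|\leq\frac{4|\bS_n|}{\kappa}<1 .
\]
When $\lambda=0$, the full set $\{L_n\leq L_n(\bb_0)\}$ is convex, contains
$\bb_0$ and, by this bound, misses the sphere $|\bb-\bb_0|=1$. It therefore
equals $B_n$, as it does by definition when $\lambda>0$.

So this sublevel set is compact, and $L_n$ attains its global minimum there.
The minimizer is unique, because $L_n$ is strictly convex on any segment
joining two points of $B_n$. With $\bv=\bh-\bb_0$, the equation
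$\nabla L_n(\bh)=\boldsymbol{0}$ reads
$\bS_n=\int_0^1\nabla^2L_n(\bb_0+t\bv)\,\bv\,dt$. Hence
\[
|\bS_n-\bPsi_\lambda\bv|\leq\varepsilon_n|\bv|
\leq4\varepsilon_n|\bS_n|/\kappa=o_P(n^{-1/2}),
\]
which is (\ref{lin}). Under (C3), Lindeberg's theorem shows that
$\sqrt n\,\bS_n$ converges in law to $\mathcal N(\boldsymbol{0},\bOm_\lambda)$,
and (\ref{clt}) follows.
\end{proof}

\subsection*{Proof of Corollary \ref{cor}}

\begin{proof}
Condition on all the $(\bx_i,w_i,m_i)$; the clusters remain independent. Apply
the strong law of large numbers in each stratum. Almost surely, (C1) holds and,
for every integer $K$,
\begin{align*}
\tau_n(K)&\to\sum_h\eta_h\E_h\big[a_i|\bx_i|^2\,1\{|\bx_i|>K\}\big],\\
\frac1n\sum_i\E\big[|\bU_i|^2\,1\{|\bU_i|>K\}\mid\bx_i,w_i,m_i\big]
&\to\sum_h\eta_h\E_h\big[|\bU_i|^2\,1\{|\bU_i|>K\}\big].
\end{align*}
Both limits tend to zero as $K\to\infty$, which gives (C2) and (C3). So
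(\ref{clt}) holds conditionally for almost every design. The limit law does not
depend on the design, and bounded convergence removes the conditioning.
\end{proof}

\end{document}
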